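# An exponential lower bound for all runs of the recursive monotonic build-up simplex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotonic build-up (MBU) simplex algorithm of Bilen, Csizmadia and Illés treats degeneracy by a recursion that alternates between dual and primal subproblems. At every depth, the driving variable and the entering column may be chosen freely. We ask whether these choices can always be made so that the number of pivots is polynomial, and show that they cannot. For every $k$ we construct a feasibility problem with $24k$ variables and bounded integer data, together with a starting basis, on which the algorithm never has a choice and makes $2^{k+2}-4$ pivots. Only two of them change the basic solution.

For node–arc incidence matrices the answer is different. A simple rule finishes every call of the recursion within $n-m$ pivots, where $m$ and $n$ are the numbers of rows and columns. For an integer right-hand side $\mathbf b$, the whole algorithm then needs at most $m(n-m)\|\mathbf b\|_1$ pivots. Other choices can take $2^{\Omega(m)}$ pivots to send one unit of flow.

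**Keywords:** feasibility problem, monotonic build-up simplex algorithm, degeneracy, lower bounds, network flows.

**Mathematics Subject Classification:** 90C05, 90C49.

## 1 Introduction

Degeneracy in pivot algorithms is usually handled by perturbation or by an ordering of the variables. A third approach goes back to Balinski and Gomory [3]: the degenerate part of the tableau is handed to a dual subproblem, which may in turn create a primal subproblem, and so on. Fletcher [9] used a recursion of this kind as well.

Bilen, Csizmadia and Illés [4] built such a recursion into their variant of the MBU simplex algorithm of Anstreicher and Terlaky [2] for the problem

$$A\mathbf x=\mathbf b,\qquad \mathbf x\ge \mathbf 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. They proved finiteness, and bounded the number of pivots in runs that never enter the recursion. They also suggested that a careful selection of driving variables and columns could make the algorithm faster [4, Section 4.1]. We ask how far this can go.

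*Can the free choices of the recursive algorithm always be made so that the number of pivots is polynomial?*

The choices may use unlimited computation and full knowledge of the problem. There are reasons to expect that good choices exist. Short sequences of admissible pivots always exist (Fukuda and Terlaky [10]). A non-optimal vertex can always be left after at most $n-m-1$ degenerate simplex pivots (Kukharenko and Sanità [13]). For data in general position, Kalai's bound on monotone paths [11] gives a run of quasi-polynomial length.

Moreover, a run with neither choices nor recursion is short. If only one column can increase the driving variable, then the variable of that column stays positive until the driving variable is feasible. Hence a nondegenerate example of Klee–Minty type [12] cannot force a long run.

We show that the answer is nevertheless negative. In our examples every problem met, at every depth, has at most one infeasible variable and at most one column that can improve it, and no ratio test has a tie. The algorithm thus has a single run, and this run is exponential.

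The closest earlier results are lower bounds for families of simplex pivot rules. Black [5] treated steepest edge and shadow vertex rules. Disser, Loho, Maat and Mosis [8] treated deterministic rules with restricted information. Black and Xue [6] obtained an exponential bound for all coherent monotone paths. These results concern paths along the edges of a polytope. Our bound concerns pivots made inside a degeneracy procedure, and it places no restriction on how the free choices are made. We know of no earlier bound of this kind for a primal–dual recursion.

For totally unimodular matrices, the estimate of [4] counts only the nondegenerate pivots. We complete it for network matrices and their duals. Our rule resembles the leaving arc rule of Cunningham [7], and its analysis is a depth-first search argument. Linear bounds on consecutive degenerate pivots are known for the network simplex method [1]. What is new here is that the recursion of [4] admits such a bound.

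Section 2 states the algorithm. Section 3 contains the lower bound, and Section 4 treats networks. Open questions are given in Section 5.

## 2 Definitions and notations

Let $\mathcal I_B$ and $\mathcal I_N$ be the index sets of the basic and nonbasic variables. The short tableau $T$ and the right-hand side $\bar{\mathbf b}$ define the *dictionary*

$$x_i=\bar b_i-\sum_{j\in\mathcal I_N}t_{ij}x_j\qquad(i\in\mathcal I_B).$$

Let $\mathcal D=\{i\in\mathcal I_B:\bar b_i=0\}$.

**Definition 2.1.** Let $\bar b_r<0$. An index $s\in\mathcal I_N$ is a *candidate* for $r$ if $t_{rs}<0$. It is *blocked* if $t_{is}>0$ for some $i\in\mathcal D$. In the terminology of [4], the basis is then locally strongly degenerate with respect to $s$.

**Definition 2.2.** The *subproblem* of $r$ is the feasibility problem with dictionary

$$y_j=t_{rj}+\sum_{i\in\mathcal D}t_{ij}y_i\qquad(j\in\mathcal I_N).$$

Its tableau is the negative transpose of the degenerate rows of $T$, and its right-hand side is row $r$ of $T$. A pivot in the subproblem is also carried out at the corresponding position of every calling tableau.

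The algorithm is given in Figure 1. The original problem has depth 0, and a subproblem has depth one more than its caller.

```
MBU(T, b)
  while some b_r < 0 do
    choose such an r (the driving variable)
    while x_r is basic and negative do
      if r has no candidate then return r
      choose a candidate s
      if s is blocked then
        run MBU on the subproblem of r
        if it returns "solved" then return r
        else let s be the index that it returns
      theta1 := b_r / t_rs
      theta2 := min{ b_i / t_is : b_i > 0, t_is > 0 }   (infinite if empty)
      if theta1 <= theta2 then pivot on t_rs
      else pivot on t_qs, where q attains theta2
  return "solved"
```
*Figure 1: The recursive MBU algorithm.*

A returned index marks a row that proves infeasibility. For the caller, this index is an unblocked candidate. If the subproblem is solved, then the caller's driving variable has no candidate left. If $s$ is the driving variable at depth 1, then the problem at depth 2 has the rows $\mathcal D$, the columns $j$ with $t_{rj}=0$, and the right-hand side $(-t_{is})_{i\in\mathcal D}$.

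Thus odd depths are the procedure DualSubMBU of [4], and positive even depths are PrimalSubMBU. Figures 6–8 of [4] contain misprints in the ratio tests and in the first call. We follow the accompanying text and Propositions 4.2 and 4.3 of that paper.

**Definition 2.3.** A run is *forced* if, at every depth and at every moment, there is at most one negative variable, the driving variable has at most one candidate whenever a candidate is to be chosen, and no ratio test has a tie.

It is convenient to write the solution set of the equations as $\mathbf v+L$, where $L$ is a linear subspace. A set $\mathcal N$ of coordinates is a *nonbasic set* of $L$ if these coordinates can be prescribed freely and determine the element of $L$.

**Proposition 2.1.** Let $\mathcal N$ be a nonbasic set of $L$ with tableau $T$, and let $\bar{\mathbf b}$ be the corresponding right-hand side of $\mathbf v+L$. Then the complement of $\mathcal N$ is a nonbasic set of $L^\perp$ with tableau $-T^{\mathsf T}$, and

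$$\langle\mathbf v,\mathbf w\rangle=\sum_{j\notin\mathcal N}\bar b_jw_j\qquad\text{for all }\mathbf w\in L^\perp .$$

*Proof.* A vector $\mathbf w$ is orthogonal to $L$ exactly when $w_l=\sum_{j\notin\mathcal N}t_{jl}w_j$ for all $l\in\mathcal N$. This gives the first statement. The basic solution differs from $\mathbf v$ by an element of $L$, which gives the second. □

## 3 Problems with a single run of exponential length

We construct a system with six distinguished bases and six right-hand sides, both numbered cyclically. The $i$th right-hand side drives the algorithm from basis $i$ to basis $i+1$. On the way, the recursion advances a smaller system of the same kind by two steps. Since the bases form a cycle, the smaller system can be used any number of times.

### 3.1 The construction

All subscripts in this section are taken modulo 6. We define coordinate sets $\mathcal E_k$, subspaces $L_k\subseteq\mathbb R^{\mathcal E_k}$, vectors $\mathbf v_i^k$ and sets $\mathcal N_i^k\subseteq\mathcal E_k$. For $k=0$ all coordinate sets are empty.

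For $k\ge1$, the set $\mathcal E_k$ consists of the *lower* variables $\mathbf w\in\mathbb R^{\mathcal E_{k-1}}$ and the 24 *top* variables $e_i,f_i,g_i,h_i$. Put

$$P_j=-\langle \mathbf v_j^{k-1},\mathbf w\rangle ,$$

which is zero for $k=1$. The subspace $L_k$ is defined by $\mathbf w\in L_{k-1}^\perp$ and, for every $i$, by

$$\begin{aligned}
e_{i+1}&=e_i-f_i-3g_i-P_{2i}+P_{2i+1},\\
f_{i+1}&=-4e_i+3f_i+11g_i+2P_{2i},\\
g_{i+1}&=2e_i-f_i-4g_i,\\
h_i&=-3e_i+3f_i+11g_i+3P_{2i}.
\end{aligned}\tag{2}$$

The vector $\mathbf v_i^k$ has the entries

- $-3$ at $g_{i+1}$ and $2$ at $f_{i+1}$,
- $0$ at $e_i,f_i,g_i,h_i,e_{i+1}$ and at all lower variables,
- $30$ at the other 17 top variables, which we call *idle*.

Finally, let

$$\mathcal N_i^k=\{e_i,f_i,g_i\}\cup\left(\mathcal E_{k-1}\setminus\mathcal N_{2i}^{k-1}\right).$$

**Proposition 3.1.** Each $\mathcal N_i^k$ is a nonbasic set of $L_k$. Its tableau is integral. The absolute values of the entries, and the number of nonzero entries in each row and column, are bounded independently of $k$.

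*Proof.* Let $\boldsymbol\xi_i=(e_i,f_i,g_i)^{\mathsf T}$. The first three equations of (2) read $\boldsymbol\xi_{i+1}=M\boldsymbol\xi_i+\boldsymbol\pi_i$, where

$$M=\begin{pmatrix}1&-1&-3\\-4&3&11\\2&-1&-4\end{pmatrix},\qquad
M^2=\begin{pmatrix}-1&-1&-2\\6&2&1\\-2&-1&-1\end{pmatrix},\qquad M^3=-I .$$

The vector $\boldsymbol\pi_i$ depends only on $P_{2i}$ and $P_{2i+1}$, so $\boldsymbol\pi_{i+3}=\boldsymbol\pi_i$. Three steps of the recurrence give

$$\boldsymbol\xi_{i+3}=-\boldsymbol\xi_i+\boldsymbol\pi,\qquad \boldsymbol\pi=M^2\boldsymbol\pi_i+M\boldsymbol\pi_{i+1}+\boldsymbol\pi_{i+2}.$$

Three more steps give $-\boldsymbol\xi_{i+3}+\boldsymbol\pi=\boldsymbol\xi_i$. Hence (2) has exactly one solution for every $\boldsymbol\xi_i$ and every $\mathbf w$. By induction and Proposition 2.1, the coordinates of $\mathbf w$ outside $\mathcal N_{2i}^{k-1}$ form a nonbasic set of $L_{k-1}^\perp$. This proves the first statement.

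The lower rows are zero in the top columns. In the lower columns they form the negative transpose of the tableau of $\mathcal N_{2i}^{k-1}$. The top rows have fixed integer entries in the three top columns. In the lower columns they are fixed integer combinations of the right-hand sides of the six systems $\mathbf v_j^{k-1}+L_{k-1}$ at $\mathcal N_{2i}^{k-1}$.

These right-hand sides vanish outside the top variables of $\mathcal E_{k-1}$. On those variables they are obtained from (2) with all $P_j=0$, so they are integral and independent of $k$. Thus each group of 24 variables interacts only with itself and the two neighbouring groups, through blocks taken from a fixed finite list. □

### 3.2 The run of the algorithm

**Proposition 3.2.** Let $k\ge1$ and $\lambda>0$. Start the algorithm on $\lambda\mathbf v_i^k+L_k$ from the nonbasic set $\mathcal N_i^k$. The run is forced. It makes $2^{k+2}-4$ pivots and returns "solved" at the nonbasic set $\mathcal N_{i+1}^k$.

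*Proof.* A positive multiple of the right-hand side gives the same run, so let $\lambda=1$. We use induction on $k$. Write $e,f,g,h$ for the top variables with subscript $i$, and $e',f',g'$ for those with subscript $i+1$. Put $P=P_{2i}$ and $Q=P_{2i+1}$.

Figure 2 shows the four top rows that are not idle. Here $P$ and $Q$ stand for their expressions in the current lower nonbasic variables. A pivot in a lower row and a lower column changes only these expressions, because the lower rows are zero in the top columns.

$$\begin{array}{ll}
\text{(I)}\quad\begin{aligned}
g'&=-3+2e-f-4g\\
h&=-3e+3f+11g+3P\\
e'&=e-f-3g-P+Q\\
f'&=2-4e+3f+11g+2P
\end{aligned}
&\qquad
\text{(II)}\quad\begin{aligned}
g'&=-3+e-\tfrac13h-\tfrac13g+P\\
f&=e+\tfrac13h-\tfrac{11}3g-P\\
e'&=-\tfrac13h+\tfrac23g+Q\\
f'&=2-e+h-P
\end{aligned}\\[10ex]
\text{(III)}\quad\begin{aligned}
g'&=-1-f'+\tfrac23h-\tfrac13g\\
f&=2-f'+\tfrac43h-\tfrac{11}3g-2P\\
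e'&=-\tfrac13h+\tfrac23g+Q\\
e&=2-f'+h-P
\end{aligned}
&\qquad
\text{(IV)}\quad\begin{aligned}
g'&=-1-f'+\tfrac12h-\tfrac12e'+\tfrac12Q\\
f&=2-f'-\tfrac12h-\tfrac{11}2e'-2P+\tfrac{11}2Q\\
g&=\tfrac12h+\tfrac32e'-\tfrac32Q\\
e&=2-f'+h-P
\end{aligned}
\end{array}$$

*Figure 2: The four dictionaries of the top variables.*

We first deal with the idle variables. The basic solution will keep $\mathbf w=\mathbf 0$, while $\boldsymbol\xi=(e,f,g)$ moves from $(0,0,0)$ to $(2,2,0)$ and then to $(4,1,1)$. An idle variable equals 30 plus or minus one of the numbers in the following table.

| $\boldsymbol\xi$ | $M\boldsymbol\xi$ | $M^2\boldsymbol\xi$ | $(-3,3,11)M^j\boldsymbol\xi,\ j=0,1,2$ |
|---|---|---|---|
| $(2,2,0)$ | $(0,-2,2)$ | $(-4,16,-6)$ | $0,\ 16,\ -6$ |
| $(4,1,1)$ | $(0,-2,3)$ | $(-7,27,-10)$ | $2,\ 27,\ -8$ |

So the idle variables stay positive. They never decide a ratio test, and their rows belong to no subproblem.

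**a) The first descent.** The starting dictionary is (I).

*Depth 0.* The only negative variable is $g'$. Its only candidate is $e$, which is blocked by $h$. The degenerate rows are $h$, $e'$ and all lower rows.

*Depth 1.* The values of $e,f,g$ are $-2,1,4$, and all lower columns have value zero. So $e$ is the driving variable. Among the degenerate rows only $h$ decreases with $e$, so $h$ is the only candidate. If $k=1$, it is not blocked and we continue with b).

Let $k>1$, and let $\mathbf c$ be the right-hand side of $\mathbf v_{2i}^{k-1}+L_{k-1}$ at $\mathcal N_{2i}^{k-1}$. By Proposition 2.1, the tableau entries of row $h$ in the lower columns form the vector $3\mathbf c$. This vector has exactly one negative entry, say in column $j$. Hence $h$ is blocked.

*Depth 2.* Only the lower columns remain. The values of $h$ and $e'$ are $-3$ and $1$, and the lower rows have value zero. So $h$ is the driving variable and $j$ is its only candidate. In the tableau of $\mathcal N_{2i}^{k-1}$, the negative variable $j$ has a candidate, by (I) for $k-1$. After negative transposition, this means that column $j$ is blocked by a lower row.

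*Depth 3.* Only the lower rows and the lower columns remain. The tableau is that of $\mathcal N_{2i}^{k-1}$, and the right-hand side is $3\mathbf c$. By induction this run is forced, and it returns "solved" at $\mathcal N_{2i+1}^{k-1}$. Therefore depth 2 returns $h$ without a pivot of its own.

**b) The first two top pivots.** At depth 1, row $h$ now has no negative tableau entry in a lower column. The ratio test gives

$$\theta_1=\tfrac23,\qquad \theta_2=\min\left\{\tfrac13,\tfrac4{11}\right\}=\tfrac13 .$$

Thus $f$ replaces $h$ in the basis, and we obtain (II). The variable $e$ is still the only negative one at depth 1. No degenerate row decreases with $e$, so depth 1 returns $e$. At depth 0 we have $\theta_1=3$ and $\theta_2=2$, attained only by $f'$. Thus $e$ replaces $f'$, and we obtain (III).

**c) The second descent.** The form $P$ has cancelled from the driving row $g'$. Its only candidate is $h$, which is blocked by $e'$. The degenerate rows are $e'$ and the lower rows. At depth 1, the values of $h,g,f'$ are $-\frac23,\frac13,1$, and the lower columns again have value zero. The only candidate for $h$ is $e'$.

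For $k>1$, the argument of a) now applies with $e'$ in place of $h$ and $Q$ in place of $3P$. At depth 2, the variable $e'$ has value $-\frac13$ and all other rows are lower rows with value zero. The problem at depth 3 is $\mathbf v_{2i+1}^{k-1}+L_{k-1}$, started from $\mathcal N_{2i+1}^{k-1}$. By induction its run is forced and ends at $\mathcal N_{2i+2}^{k-1}$, and depth 2 returns $e'$.

**d) The last two top pivots.** At depth 1 we have $\theta_1=2$ and $\theta_2=\frac12$, attained only by $g$. Thus $g$ replaces $e'$, and we obtain (IV). No degenerate row decreases with $h$, so depth 1 returns $h$. At depth 0 we have $\theta_1=2<\theta_2$, and $h$ replaces $g'$.

The new basic solution has $(e,f,g,h)=(4,1,1,2)$ and is feasible. Its nonbasic set is

$$\{e',f',g'\}\cup\left(\mathcal E_{k-1}\setminus\mathcal N_{2i+2}^{k-1}\right)=\mathcal N_{i+1}^k .$$

No choice was available at any step. The number $p_k$ of pivots satisfies $p_1=4$ and $p_k=2p_{k-1}+4$, so $p_k=2^{k+2}-4$. □

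**Theorem 3.1.** *For every $k\ge1$ there is a feasible problem (1) with $n=24k$ and a starting basis with the following properties.*

1. *The data are integers. Their absolute values, and the number of nonzeros in each row and column of $A$, are bounded by an absolute constant.*
2. *The run of the recursive MBU algorithm is forced and has $2^{k+2}-4$ pivots. Only two of them change the basic solution.*
3. *Four generalized admissible pivots, in the sense of [4], reach a feasible basis without making any feasible variable infeasible.*

*Proof.* Let $T$ be the tableau of $\mathcal N_0^k$, let $A=[\,I\ \ T\,]$, and let $\mathbf b$ be the basic part of $\mathbf v_0^k$. Statements 1 and 2 follow from Propositions 3.1 and 3.2. For statement 3, make the four top pivots and omit all others. Two of them are in degenerate rows. One is on a positive entry of a feasible row, and one is on a negative entry of the infeasible row. □

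The algorithm never repeats a basis [4, Theorem 4.1], so $2^n$ is an upper bound. The worst-case length of the *shortest* run is therefore $2^{\Theta(n)}$.

### 3.3 Algorithm variants

Theorem 3.1 covers randomized and history-based selection. It also covers two refinements proposed in [4, Section 4.1]: searching for an unblocked column, and changing the driving variable. In a forced run there is nothing else to find.

The bound does not depend on the special last pivot of the MBU algorithm either. Consider the *simplex variant* of Figure 1, which pivots on $t_{qs}$ whenever $\theta_2$ is finite and on $t_{rs}$ only otherwise. This is the ordinary simplex step with the driving row as objective, and it is closer to the scheme of [3].

**Theorem 3.2.** *Statements 1 and 2 of Theorem 3.1 hold for the simplex variant, with $n=30k$.*

*Proof.* Keep the equations for $f_{i+1}$ and $h_i$ in (2). Add six top variables $r_i$, and replace the other two equations by

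$$\begin{aligned}
e_{i+1}&=-f_i-2g_i,\\
g_{i+1}&=e_i-f_i-3g_i-P_{2i}+P_{2i+1},\\
r_i&=2e_i-f_i-4g_i .
\end{aligned}$$

The matrix of the recurrence becomes

$$\tilde M=\begin{pmatrix}0&-1&-2\\-4&3&11\\1&-1&-3\end{pmatrix},\qquad
\tilde M^2=\begin{pmatrix}2&-1&-5\\-1&2&8\\1&-1&-4\end{pmatrix},\qquad \tilde M^3=-I .$$

Let $\mathbf v_i^k$ be $-3$ at $r_i$, $2$ at $f_{i+1}$ and $\frac72$ at $e_{i+1}$. Let it be $0$ at $e_i,f_i,g_i,h_i,g_{i+1}$ and at the lower variables, and $30$ at the remaining, idle, variables.

Figure 2 remains valid with $r_i$ in place of $g'$ and $g_{i+1}$ in place of $e'$. The additional row $e_{i+1}=\frac72-f-2g$ stays positive during the first three top pivots. These pivots had $\theta_2<\theta_1$, so they are unchanged.

In the last step this row has the value $\frac32-\frac12h$, and it leaves the basis at $h=3$. At that point $(e,f,g)=(5,\frac12,\frac32)$ and $r_i=\frac12$. The idle variables differ from 30 by at most 8, both there and at $(2,2,0)$. So the run ends, solved, at $\mathcal N_{i+1}^k$.

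The proofs of Propositions 3.1 and 3.2 are otherwise the same. Doubling all the vectors $\mathbf v_i^k$ makes the data integral and does not change the run. □

## 4 Network problems

Let $A$ be the node–arc incidence matrix of a connected digraph, with one row deleted. Bases are spanning trees. For a nonbasic arc $e=(u,v)$, the entry $-t_{ie}$ is $1$ or $-1$ if arc $i$ is a forward or a backward arc of the tree path from $v$ to $u$, and it is $0$ otherwise. Dropping a row of the tableau contracts a tree arc, and dropping a column deletes a nonbasic arc.

### 4.1 A rule with linearly many pivots per call

Figure 3 expresses the recursion in terms of graphs. In CUT, the current tree consists of two components, $U\ni s$ and $V\ni t$.

```
CUT(H, s, t)
  while H has an arc from U to V do
    choose such an arc e = (u, v)
    run PATH(H[U], s, u); if it is solved, run PATH(H[V], v, t)
    if both are solved then return e
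    else put e into the tree in place of the returned arc
  return "solved"

PATH(H, a, c)
  while the tree path from a to c has a backward arc do
    choose such an arc f
    obtain H' by contracting the part of the path before f to a node s,
      contracting the part after f to a node t, and deleting f
    run CUT(H', s, t)
    if it is solved then return f
    else put the returned arc into the tree in place of f
  return "solved"
```
*Figure 3: The recursion on a network.*

For a driving arc $r$ at depth 0, let $G_0$ be the digraph obtained by contracting all other tree arcs with nonzero value. Let $s_0$ be the head and $t_0$ the tail of $r$ in $G_0$.

**Proposition 4.1.** Every execution of CUT$(G_0-r,s_0,t_0)$ is, pivot for pivot, a run of the algorithm on the subproblem of $r$. Every execution of PATH$(H,a,c)$ is a run on the problem of sending one unit of flow from $a$ to $c$ in $H$.

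*Proof.* The negative variables in the subproblem of $r$ are the arcs from $U$ to $V$. In the subproblem of such an arc $e=(u,v)$, all arcs between $U$ and $V$ are deleted. Its right-hand side is the signed incidence vector of the tree paths from $s$ to $u$ and from $v$ to $t$. This problem is a direct sum of two parts, which may be treated one after the other. While the driving arc lies in one part, the other part has zero right-hand side in all deeper calls and is never touched.

In each part the negative variables are the backward arcs of the path. The subproblem of a backward arc $f$ contracts all other arcs of the path. This is the call made by PATH.

In all these problems the tableau entries and the values lie in $\{0,\pm1\}$. Hence $\theta_1=1\le\theta_2$, and each pivot is in the driving row.

Figure 3 always calls the subproblem, whereas Figure 1 does so only for a blocked candidate. The candidates are exactly the negative variables of the subproblem, so take the first driving variable of the subproblem as the candidate. If there is none, the call returns "solved" at once. If it is not blocked, the call returns it without a pivot. In both cases the call has no effect. □

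**Definition 4.1.** The *first arc rule* chooses, in every call PATH$(H,a,c)$, the backward arc that is nearest to $a$ on the path. The choices in CUT are arbitrary.

**Proposition 4.2.** Under the first arc rule, an arc that has left the tree is never chosen by CUT again during the outermost call. This holds whether the outermost call is CUT or PATH.

*Proof.* If the outermost call is PATH, let $G_0$ denote its graph and $s_0$ its source. We ignore PATH calls whose two terminals coincide, since they do nothing. Each other call works on a set $W$ of nodes of $G_0$. Only its two terminals can be contracted nodes. Let $S\subseteq W$ be the set of nodes that form its source.

Call an arc $e$ chosen by CUT *pending* from the moment that PATH$(H[U],s,u)$ is solved until $e$ enters the tree. Let $F$ consist of the current tree arcs of $G_0$ and the pending arcs. Let $R$ be the set of nodes reachable from $s_0$ by directed paths in $F$. We claim that every active call, with graph $H$, has two properties.

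1. Every arc of $F$ that enters $W$ ends in $S$. Moreover, $s_0\in S$ or $s_0\notin W$.
2. Every node of $S$ is reachable from $s_0$ in $F$ without using an arc of $H$.

Both hold for the outermost call. They persist while a call is active, because only arcs of its own graph are pivoted or become pending. We check that they pass to the inner calls.

*From PATH to CUT.* The set $W$ is unchanged, and $S$ gains the nodes of the path before $f$. By the rule, this part of the path is directed away from the source. Its arcs are contracted in $H'$. So both properties hold.

*From CUT to PATH on $U$.* The only arc of $F$ between $U$ and $V$ is the deleted driving arc. It goes from $V$ to a node of $S$. So both properties hold with the same set $S$.

*From CUT to PATH on $V$.* At the moment when CUT chooses $e=(u,v)$, no arc of $F$ enters $V$, by property 1 and the direction of the driving arc. Also $s_0\notin V$. Hence

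$$V\cap R=\emptyset\quad\text{whenever CUT chooses an arc.}\tag{3}$$

When the call on $V$ starts, the pending arc $e$ is the only arc of $F$ entering $V$, and it ends at the new source $v$. This node is reached through $S$, the directed tree path from $s$ to $u$, and $e$. So both properties hold again.

Now $F$ loses an arc only when an arc $f$ chosen by PATH leaves the tree. By property 2 and the rule, the head of $f$ is reachable from $s_0$ without using $f$. Therefore $R$ never shrinks, and the head of every arc that has left the tree belongs to $R$. By (3), such an arc is never chosen by CUT. □

**Theorem 4.1.** *Let $A$ be the node–arc incidence matrix of a connected digraph with one row deleted, and use the first arc rule. For any $\mathbf b$ and any basis, a call at depth 1 and the pivot that follows it take at most $n-m$ pivots together. If $\mathbf b$ is integral, the algorithm makes at most*

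$$m(n-m)\|\mathbf b\|_1$$

*pivots in total. If instead $A=[\,I\ \ T\,]$, where $-T^{\mathsf T}$ is the tableau of a digraph, the same statements hold with $m$ in place of $n-m$.*

*Proof.* By Proposition 4.2, the arcs that enter during a call, and the arc that it returns, are distinct and were nonbasic at its start. There are at most $n-m$ such arcs.

In the dual case, the subproblem at depth 1 is a PATH call between the two ends of the arc $r$. Its graph has $|\mathcal D|\le m-1$ nonbasic arcs, so Proposition 4.2 gives at most $m-1$ pivots.

In both cases $A$ is totally unimodular. For integral $\mathbf b$, every basic value is thus an integer of absolute value at most $\|\mathbf b\|_1$. Each pivot at depth 0 increases the driving variable, so the inner loop is passed at most $\|\mathbf b\|_1$ times per driving variable. Feasible variables stay feasible, so there are at most $m$ driving variables. □

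### 4.2 Other choices

The next result shows that some selection rule is needed even on networks.

**Proposition 4.3.** Consider the complete digraph on $m+1$ nodes, with both arcs between every two nodes. Let the starting tree be a directed path from $c$ to $a$, and let one unit of flow be required from $a$ to $c$. Then some run makes at least $2^{\lfloor (m-1)/5\rfloor}$ pivots.

*Proof.* We prove the following by induction on $\ell\ge1$. Suppose that PATH starts with a path of $\ell$ arcs, all of them backward. Using only arcs between the nodes of this path, it can end with a directed path through all of these nodes, after at least $2^{\lfloor(\ell-1)/5\rfloor}$ pivots. At a contracted terminal we use only the arcs at the original node where the path is attached.

For $\ell\le5$, replace each arc by its reverse. For $\ell=p+5$ with $p\ge1$, write the path as

$$1\leftarrow2\leftarrow3\leftarrow z_1\leftarrow\dots\leftarrow z_p\leftarrow4\leftarrow5\leftarrow6 .$$

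Make the following five iterations. The symbol $\rightsquigarrow$ denotes a directed path through all the nodes $z_j$.

| Driving arc | Arc chosen by CUT | Inner PATH call | New tree path |
|---|---|---|---|
| $(4,z_p)$ | $(3,4)$ | none | $1\leftarrow2\leftarrow3\to4\leftarrow5\leftarrow6$ |
| $(5,4)$ | $(z_p,5)$ | from $3$ to $z_p$, with $p$ backward arcs | $1\leftarrow2\leftarrow3\rightsquigarrow5\leftarrow6$ |
| $(6,5)$ | $(3,6)$ | none | $1\leftarrow2\leftarrow3\to6$ |
| $(3,2)$ | $(2,5)$ | from $5$ to $3$, with $p+1$ backward arcs | $1\leftarrow2\to5\rightsquigarrow3\to6$ |
| $(2,1)$ | $(1,4)$ | replaces $(3,4)$ by $(4,2)$ | $1\to4\to2\to5\rightsquigarrow3\to6$ |

Apply the induction hypothesis in the second and fourth iterations. Together they make at least $2\cdot2^{\lfloor(p-1)/5\rfloor}=2^{\lfloor(\ell-1)/5\rfloor}$ pivots, and the final path contains every node. By Proposition 4.1, this is a run of the algorithm. □

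## 5 Conclusion

The free choices of the recursive MBU algorithm cannot make it polynomial, or even subexponential, on general problems. This is so for sparse problems with bounded integer data on which the basic solution changes only twice. On networks the same choices decide between a linear and an exponential number of pivots.

Our lower bound concerns the recursion itself. It does not apply if the subproblems are handed to an unrelated pivot method, which [4] mentions as an alternative.

The case of general totally unimodular matrices remains open. The construction of Section 3 relies on pivots outside the driving row at positive depth, and these do not occur for such matrices. The proof of Proposition 4.2, on the other hand, uses the nodes of the graph. We do not know whether every totally unimodular problem admits choices under which each call of the recursion makes polynomially many pivots.

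## References

[1] Ahuja, R. K., Orlin, J. B., Sharma, P. and Sokkalingam, P. T., *A network simplex algorithm with O(n) consecutive degenerate pivots.* Operations Research Letters 30:141–148, 2002.

[2] Anstreicher, K. M. and Terlaky, T., *A monotonic build-up simplex algorithm for linear programming.* Operations Research 42:556–561, 1994.

[3] Balinski, M. L. and Gomory, R. E., *A mutual primal-dual simplex method.* In R. L. Graves and P. Wolfe, editors, Recent Advances in Mathematical Programming, McGraw-Hill, New York, 1963.

[4] Bilen, F., Csizmadia, Zs. and Illés, T., *Anstreicher-Terlaky type monotonic simplex algorithms for linear feasibility problems.* Operations Research Report 2005-03, Eötvös Loránd University, Budapest, 2005.

[5] Black, A. E., *Exponential lower bounds for many pivot rules for the simplex method.* arXiv:2403.04886, 2024.

[6] Black, A. E. and Xue, L., *Any proof of polynomial Hirsch must be completely incoherent.* arXiv:2607.11628, 2026.

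[7] Cunningham, W. H., *A network simplex method.* Mathematical Programming 11:105–116, 1976.

[8] Disser, Y., Loho, G., Maat, M. and Mosis, N., *Lower bounds for ranking-based pivot rules.* arXiv:2512.16684, 2025.

[9] Fletcher, R., *Degeneracy in the presence of roundoff errors.* Linear Algebra and its Applications 106:149–183, 1988.

[10] Fukuda, K. and Terlaky, T., *On the existence of a short admissible pivot sequence for feasibility and linear optimization problems.* Pure Mathematics and Applications 10:431–447, 1999.

[11] Kalai, G., *Upper bounds for the diameter and height of graphs of convex polyhedra.* Discrete & Computational Geometry 8:363–372, 1992.

[12] Klee, V. and Minty, G. J., *How good is the simplex algorithm?* In O. Shisha, editor, Inequalities III, Academic Press, New York, 1972.

[13] Kukharenko, K. and Sanità, L., *On the number of degenerate simplex pivots.* arXiv:2311.15799, 2023.
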